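# A Telescoping Proof of the Convergence Rate of Randomized Parsimonious Model Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yılmaz, Bekiroglu, Lagoa, and Sznaier identify low-order linear systems by a Frank–Wolfe method that examines finitely many random poles per iteration. Their main theorem gives an expected error of order $1/k$, provided that the $k$th sample solves the linearized problem to accuracy $\mathcal O(1/k)$ with a fixed positive probability. In this paper we give a short, self-contained proof of that theorem under the same hypothesis. We show that the expected error, multiplied by the square of the iteration counter, grows by at most a constant per step, and we add these inequalities. The argument i) needs no inductive estimate, ii) needs no offset or initial phase to keep a step size below one, and iii) treats all values of the constants in the theorem at once.**

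***Index Terms*—Atomic norm, convergence rate, Frank–Wolfe, identification, randomized algorithms.**

## I. Introduction

Atomic norms turn the search for a low-order model of noisy data into a convex problem [1], [2]. The price is a continuum of atoms, indexed by the admissible poles. The algorithm of [2] copes with this by drawing a few poles at random and moving toward the best atom they generate. An analysis of this method must account for two effects. Namely, i) a good draw solves the linearized problem only approximately, and ii) a bad draw may yield no progress at all. The main theorem of [2] states that the usual Frank–Wolfe rate survives both, as long as good draws are accurate and frequent enough.

### A. Previous Work

The standard analysis of the Frank–Wolfe method [3] derives a one-step inequality from convexity and smoothness, inserts the step $2/(k+2)$, and verifies a proposed bound by induction. Additive errors of order $1/k$ in the linear subproblem can be included; see [4], [5], and the recent treatment in [6].

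Randomized variants make only a fraction $s$ of the usual progress, so the step must be enlarged by a factor $1/s$. To keep it below one, the analyses in [2], [7], and [8] shift the iteration counter by about $2/s$, and the same shift appears in the rate for subsampled atoms in [9]. In [2, Appendix A-C] this leads to an integer offset, a two-term induction hypothesis, a base case, and an inductive step. The shift also ties the accuracy of the samples to $s$: that calculation is carried out for one particular choice of the constants in the theorem.

Alternatively, the one-step inequalities can be multiplied by weights and added, as done for deterministic methods by Freund and Grigas [10] and Nesterov [11]. This is the closest antecedent of our argument. In [10] it involves two auxiliary sequences, a preliminary full step, and an estimate of the resulting sum.

We borrow the one-step inequality from [3] and [4], the use of monotonicity on bad draws from [2], and weighted summation from [10] and [11]. Enlarging the curvature constant to cover the initial error is also familiar [7]. The simplification comes from using this enlargement differently: it makes the one-step inequality true for *every* positive step, including steps larger than one, so no shift is needed. Square weights then give a telescoping sum whose remainder is a constant. The entire proof is the single calculation in Appendix A.

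## II. Preliminaries

### A. Notation

Vectors and matrices are written in boldface. The closed disc of radius $\rho$ about the origin of $\mathbb C$ is $\mathbb D_\rho$. For $\mathbf u\in\mathbb R^N$, $\mathbf T_{\mathbf u}$ is the lower triangular Toeplitz matrix with first column $\mathbf u$. Transfer functions are identified with the first $N$ samples of their impulse responses.

### B. Problem Statement

*Problem 1:* Given

1. a bound $0<\rho<1$ on the moduli of the poles of an unknown linear time invariant plant;
2. an input $\mathbf u\in\mathbb R^N$; and
3. a noisy record $\mathbf y\in\mathbb R^N$ of the output,

find a model with few poles whose impulse response $\mathbf x$ makes $\|\mathbf T_{\mathbf u}\mathbf x-\mathbf y\|_2$ small.

## III. Convex Relaxation

### A. Atoms

For $S\subseteq\mathbb D_\rho$, the set $\mathcal A\{S\}\subset\mathbb R^N$ of [2] consists of the constants $\pm1$ and of normalized versions of

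$$
\pm\Big(\frac1{z-p}+\frac1{z-\bar p}\Big),\qquad
\pm\Big(\frac{-j}{z-p}+\frac{j}{z-\bar p}\Big),\qquad
\pm\frac1{z-p}\ \ (p\text{ real}),
$$

where $p\in S$. Zero responses are omitted, and the normalization gives each associated Hankel matrix unit nuclear norm. Put $\mathcal A=\mathcal A\{\mathbb D_\rho\}$. This set is bounded and satisfies $\mathcal A=-\mathcal A$; its particular form plays no further role.

### B. The Optimization Problem

Let $\|\mathbf x\|_{\mathcal A}$ be the infimum of $\sum_i|c_i|$ over all representations $\mathbf x=\sum_i c_i\mathbf a_i$ with $\mathbf a_i\in\mathcal A$. For a given $\tau>0$, Problem 1 is relaxed to

$$
\min_{\mathbf x\in K}f(\mathbf x),\qquad K\doteq\{\mathbf x:\|\mathbf x\|_{\mathcal A}\le\tau\},\tag{1}
$$

with $f(\mathbf x)=\|\mathbf T_{\mathbf u}\mathbf x-\mathbf y\|_2^2$. More generally, we allow any convex $f$ with Lipschitz gradient. The set $K$ is convex and compact. Let $\mathbf x^*$ be a minimizer, and define

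$$
h(\mathbf x)\doteq f(\mathbf x)-f(\mathbf x^*),\qquad
d^*(\mathbf x)\doteq\inf_{\mathbf a\in\mathcal A}\langle\nabla f(\mathbf x),\mathbf a\rangle .
$$

By symmetry, $|\langle\nabla f(\mathbf x),\mathbf a\rangle|\le-d^*(\mathbf x)$ for every atom. Since $\|\mathbf x^*\|_{\mathcal A}\le\tau$, it follows that

$$
\tau d^*(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf x^*\rangle.\tag{2}
$$

Finally, fix a constant $M$ such that, for all $\mathbf x,\mathbf v\in K$ and $\alpha\in[0,1]$,

$$
f(\mathbf x+\alpha(\mathbf v-\mathbf x))\le f(\mathbf x)+\alpha\langle\nabla f(\mathbf x),\mathbf v-\mathbf x\rangle+M\alpha^2,\tag{3}
$$

$$
h(\mathbf x)\le M.\tag{4}
$$

Such a constant always exists. For least squares, $M=4\max_K f$ works, because the quadratic term in the expansion of $f$ is $\alpha^2\|\mathbf T_{\mathbf u}(\mathbf v-\mathbf x)\|_2^2$. If $\nabla f$ is $\Lambda$-Lipschitz, one may take the larger of $\frac12\Lambda(\operatorname{diam}K)^2$ and $\max_K h$.

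## IV. Identification Algorithm

The method of [2] is as follows.

---

**Algorithm 1:** Randomized Frank–Wolfe method for (1).

1. Set $\mathbf x_0=\tau\mathbf a$ for any $\mathbf a\in\mathcal A$.
2. **for** $k=0,1,2,\ldots$ **do**
3. &emsp;Draw a set $S_k$ of $N_k$ uniform poles in $\mathbb D_\rho$, independently of the past.
4. &emsp;Let $\mathbf a_k$ minimize $\langle\nabla f(\mathbf x_k),\mathbf a\rangle$ over $\mathbf a\in\mathcal A\{S_k\}$.
5. &emsp;Let $\mathbf x_{k+1}$ minimize $f$ on the segment from $\mathbf x_k$ to $\tau\mathbf a_k$.
6. **end for**

---

All iterates lie in $K$. The segment in step 5 contains $\mathbf x_k$, so $h(\mathbf x_{k+1})\le h(\mathbf x_k)$ whatever poles are drawn. Write $e_k\doteq\mathbf E[h(\mathbf x_k)]\ge0$. The following is [2, Theorem 2], together with an explicit bound.

*Theorem 1:* Let $C_2>0$, $L>0$, and $0<s<1$. Suppose that, for every $k\ge0$ and every $\mathbf x\in K$, the sample size $N_k$ ensures

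$$
\operatorname{Prob}\Big\{\min_{\mathbf a\in\mathcal A\{S_k\}}\langle\nabla f(\mathbf x),\mathbf a\rangle-d^*(\mathbf x)\le\frac{C_2}{4(k+L)}\Big\}\ge s.\tag{5}
$$

Put $B\doteq\tau C_2/2+4M/s$. Then, for all $k\ge0$,

$$
e_{k+1}\le\frac{(L-1)^2e_0+(k+1)B}{(k+L)^2}.\tag{6}
$$

In particular, with $C_1=(L-1)^2e_0/L+B\max\{1,1/L\}$,

$$
\mathbf E[f(\mathbf x_{k+1})-f(\mathbf x^*)]\le\frac{C_1}{k+L}\le\frac{C_1}{k+L}+\frac{C_2}{k+L+1}.\tag{7}
$$

*Proof:* See Appendix A.

*Remark 2:* Although [2, Theorem 2] asserts only that some $C_1$ exists, its proof produces specific constants, and these are recovered as well. There, $L=k_0+2$ with $k_0=\lceil2/s\rceil-2$, and $C_2=8C_f/s$, where $C_f$ is the least $M$ satisfying (3). The tolerance there is applied to the scaled atoms, which amounts to taking $\tau=1$.

For this $L$, the number $\alpha$ in Appendix A never exceeds one, so (4) is not used. We may therefore take $M=C_f$, which gives $B=C_2$. Retaining the middle expression of (10) at $k=0$ yields

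$$
e_{k+1}\le\frac{Lk_0e_0+(k+1)C_2}{(k+L)^2}\le\frac{k_0e_0}{k+L}+\frac{C_2}{k+L+1},
$$

where the last step uses $L\ge2$. The right side is the bound in [2, Appendix A-C].

## V. Conclusion and Future Work

Under the sampling hypothesis (5), the expected $\mathcal O(1/k)$ rate of Algorithm 1 follows by adding one inequality over the iterations. The sampling accuracy and the success probability enter only through the two terms of $B$. The proof uses nothing about poles, so it applies to any bounded symmetric atomic set and any sampling rule satisfying (5). Rates for a fixed number of poles per iteration, where (5) need not hold, are not addressed here and are a natural subject for further work.

## Appendix A
## Proof of Theorem 1

Fix $k$ and put

$$
t=k+L,\qquad \alpha=\frac2{st},\qquad \delta=\frac{\tau C_2}{4t},\qquad\text{so that}\qquad \delta+M\alpha=\frac B{2t}.
$$

Condition on $\mathbf x_k$. By (5), (2), and convexity, with probability at least $s$,

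$$
\langle\nabla f(\mathbf x_k),\tau\mathbf a_k-\mathbf x_k\rangle
\le\langle\nabla f(\mathbf x_k),\mathbf x^*-\mathbf x_k\rangle+\delta
\le-h(\mathbf x_k)+\delta .
$$

On this event,

$$
h(\mathbf x_k)-h(\mathbf x_{k+1})\ge\alpha\big(h(\mathbf x_k)-\delta-M\alpha\big).\tag{8}
$$

Indeed, if $\alpha\le1$, this follows from (3) and the line search. If $\alpha>1$, the right side is nonpositive by (4), while the left side is nonnegative.

The left side of (8) is nonnegative for every draw, and the right side depends only on $\mathbf x_k$. Hence the conditional mean of the left side is at least $s$ times the right side. Averaging over $\mathbf x_k$ gives

$$
e_k-e_{k+1}\ge s\alpha\Big(e_k-\frac B{2t}\Big)=\frac{2e_k}t-\frac B{t^2}.\tag{9}
$$

Multiplying by $t^2$ and using $e_k\ge0$, we obtain

$$
t^2e_{k+1}\le t(t-2)e_k+B\le(t-1)^2e_k+B.\tag{10}
$$

Thus $(k+L-1)^2e_k$ grows by at most $B$ per iteration, and summing over the iterations $0,\ldots,k$ gives (6). Finally, (7) follows from $k+L\ge L$ and $(k+1)/(k+L)\le\max\{1,1/L\}$. $\blacksquare$
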